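# A Short Proof of the Diameter Partitioning Bounds for k-Containment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diameter partitioning approximates the least factor by which k convex containers in $\mathbb{R}^n$ must be dilated so that translates of them cover a finite point set. Brandenberg and Roth proved guarantees for this method for general containers, symmetric containers, ellipsoids, and parallelotopes. We reprove all of them with the same constants and without quoting any theorem of convex geometry. The only tool is one identity for the barycenter of a largest simplex. Applied to a cluster, it gives the general and the symmetric bound. Applied to the points of the cluster on its smallest enclosing sphere, it gives the Euclidean bound.

**Keywords:** approximation algorithms, containment, k-center, diameter partition, geometric inequalities, Jung's inequality, Minkowski symmetry.

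## 1 Introduction

In the k-containment problem, a finite set $P\subset\mathbb{R}^n$ is to be covered by translates of $\rho C_1,\dots,\rho C_k$, where the $C_i$ are given convex bodies and $\rho$ is as small as possible. Diameter partitioning relaxes the problem: it asks only that every *pair* of points in a cluster fit into the dilated container. The main theoretical result of Brandenberg and Roth [5, Lemma 4], which includes their Lemmas 1 and 2, bounds the loss caused by this relaxation. It is stated as Theorem 1 below.

The proof in [5] rests on four outside results. For general containers it uses an identity for radii of symmetric bodies [7] and the Minkowski–Radon bound $1/n$ on the symmetry of a convex body. The latter is attributed there to John's theorem, with the remark that a direct proof is possible. For ellipsoids it uses Jung's inequality [8], and for parallelotopes their Helly dimension [2]. Brandenberg and König [4, Theorem 4.1] shortened and sharpened the general case. Their argument still takes the Minkowski–Radon bound as an input (it is derived from Helly's theorem in [3, Corollary 2.7]), and Jung's inequality is quoted separately.

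The usual proofs of Jung's inequality and of Bohnenblust's inequality [1] for symmetric containers begin with a reduction to $n+1$ points. This is done by Helly's theorem (see [6]), or by a separation argument followed by Carathéodory's theorem (see [3, Theorem 2.3], and [10, Lemma 2.1] for a recent instance). Lim and McCann [11] obtain Jung's inequality from the maximization of variance.

Here, one identity replaces all of these tools. Its ingredients are classical. Lemma 1 is a form of the Minkowski–Radon bound, and proving that bound with a simplex of maximal volume is a known idea (see e.g. [9]). The estimate for $C-C$ in Lemma 4 is taken from [5], and shifting the center of a smallest ball is the standard argument behind the half-space lemma (compare [3, Corollary 2.5]). Our contribution is to write Lemma 1 in a form from which the general and the Euclidean bound each follow by inserting one convex set. In particular, Jung's inequality no longer needs a theorem of its own, a reduction to $n+1$ points, or a convex representation of the circumcenter. We have not seen this derivation of it elsewhere.

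Section 2 fixes the notation and Sect. 3 proves the identity. Section 4 treats first a single container and then the full problem.

## 2 Problem Formulation

We use the notation of [5]. A *container* is a compact convex set $C\subset\mathbb{R}^n$ with $0$ in its interior. For a finite set $X\subset\mathbb{R}^n$, let $R(X,C)$ be the least $\rho\ge0$ such that a translate of $\rho C$ contains $X$, and let
$$d(X,C):=\max_{p,q\in X}R(\{p,q\},C).$$
Both values are $0$ for $X=\emptyset$, and clearly $d(X,C)\le R(X,C)$. Neither changes if $X$ or $C$ is translated, or if the same nonsingular linear map is applied to both.

The *Minkowski symmetry* $s_C$ is the largest $s>0$ such that $C$ contains a translate of $-sC$. If $C=-C$, then $s_C=1$. All these extrema are attained by compactness.

For a finite nonempty set $P$ and containers $C_1,\dots,C_k$, the optimal value of the k-containment problem is
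$$R(P,C_1,\dots,C_k)=\min_{P_1,\dots,P_k}\ \max_i R(P_i,C_i).\tag{1}$$
Here and below, $P_1,\dots,P_k$ ranges over the partitions of $P$, with empty parts allowed.

## 3 The Barycenter of a Largest Simplex

**Lemma 1.** *For every finite nonempty set $X\subset\mathbb{R}^n$ there is a point $g$ such that*
$$p-g\in\frac{n}{n+1}\operatorname{conv}(p-X)\qquad\text{for all }p\in X.$$

*Proof.* Let $r\le n$ be the dimension of the affine hull of $X$; the case $r=0$ is trivial. Choose $v_0,\dots,v_r\in X$ spanning a simplex of largest $r$-dimensional volume, and let $g$ be their barycenter. Write $p\in X$ as $p=\sum_j\lambda_jv_j$ with $\sum_j\lambda_j=1$. Replacing $v_j$ by $p$ multiplies the height over the opposite facet, and hence the volume, by $|\lambda_j|$. So $\lambda_j\le1$. Since $\sum_j\lambda_j(p-v_j)=0$,
$$p-g=\sum_{j=0}^r\frac{1}{r+1}\,(p-v_j)=\sum_{j=0}^r\frac{1-\lambda_j}{r+1}\,(p-v_j).$$
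The coefficients on the right are nonnegative and add up to $\frac r{r+1}\le\frac n{n+1}$. Any missing weight can be put on $0\in p-X$. ∎

Thus, *whenever a convex set $K$ contains $p-X$, the set $\frac n{n+1}K$ contains $p-g$.* We will take for $K$ first a half-space and then a homothetic copy of the container.

## 4 Diameter Partitioning

### 4.1 A Single Container

In this subsection $X$ is finite and nonempty, $R:=R(X,C)$, and $d:=d(X,C)$.

**Parallelotopes.** This case can be checked coordinate by coordinate.

**Lemma 2.** *If $C$ is a parallelotope, then $R=d$.*

*Proof.* We may assume $C=[-1,1]^n$. Any two points of $X$ differ by at most $2d$ in each coordinate. Hence $X$ lies in a product of $n$ intervals of length $2d$, which is a translate of $dC$. ∎

**Euclidean Containers.** For Jung's inequality, we apply Lemma 1 to the contact points only.

**Lemma 3.** *If $C$ is an ellipsoid, then $R\le\sqrt{\frac{2n}{n+1}}\,d$.*

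*Proof.* We may assume that $C$ is the Euclidean unit ball and that $X\subset RC$. The set $Y:=\{p\in X:\|p\|=R\}$ is nonempty; let $g$ be the point that Lemma 1 provides for $Y$.

Some $p\in Y$ satisfies $p^Tg\le0$. Otherwise, moving the center from $0$ slightly towards $g$ would bring it closer to every point of $Y$. The finitely many other points would stay in the interior of the ball, so $R$ would not be minimal.

For this $p$ and all $q\in Y$, the equality $\|p\|=\|q\|$ gives $p^T(p-q)=\frac12\|p-q\|^2\le2d^2$. So $p-Y$ lies in the convex set $\{x:p^Tx\le2d^2\}$, and Lemma 1 yields
$$R^2\le p^T(p-g)\le\frac n{n+1}\,2d^2.\qquad∎$$

**General Containers.** Now we apply Lemma 1 to the whole set.

**Lemma 4.** *For every container $C$, we have $R\le\frac n{n+1}\bigl(1+\frac1{s_C}\bigr)d$.*

*Proof.* By the definition of $s_C$, there is a vector $t$ with $-C\subset t+\frac1{s_C}C$. Any two points $p,q\in X$ lie in a common translate of $dC$. Hence, by the convexity of $C$,
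$$p-q\in d\,(C-C)\subset d\,t+\Bigl(1+\frac1{s_C}\Bigr)d\,C=:K.$$
So the convex set $K$ contains $p-X$ for every $p\in X$, and Lemma 1 yields $X\subset g+\frac n{n+1}K$. ∎

### 4.2 Different Containers

We recall the method of [5], which is Algorithm 3 there. Its Algorithm 2 is the special case of identical containers.

**Definition 1.** *For $\rho\ge0$, the ρ-distance graph $G(\rho)$ has vertex set $P$ and an edge of color $i$ between $p$ and $q$ whenever $R(\{p,q\},C_i)>\rho$. A generalized k-coloring of $G(\rho)$ is a partition $P_1,\dots,P_k$ of $P$ in which no edge of color $i$ has both ends in $P_i$, for any $i$.*

Equivalently, a generalized k-coloring of $G(\rho)$ is a partition with $d(P_i,C_i)\le\rho$ for all $i$.

**Algorithm 1**

1. List the values $R(\{p,q\},C_i)$ for $p,q\in P$ and $1\le i\le k$ in decreasing order.
2. Go through the list as long as the distance graph of the current value has a generalized k-coloring.
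3. Return the last value $\rho$ for which a coloring exists.

The first graph has no edges, so some value is returned. We allow $p=q$, which puts $0$ on the list; this matters only in the trivial case $|P|\le k$.

**Theorem 1 (Brandenberg and Roth).** *Let $P\subset\mathbb{R}^n$ be finite and nonempty, and let $C_1,\dots,C_k$ be containers. If $\rho$ is the value returned by Algorithm 1 and $P_1,\dots,P_k$ is any generalized k-coloring of $G(\rho)$, then*
$$\rho\le R(P,C_1,\dots,C_k)\le\max_iR(P_i,C_i)\le\alpha\rho,$$
*where*

*a) $\alpha=\frac n{n+1}\bigl(1+\max_i\frac1{s_{C_i}}\bigr)$ for arbitrary containers,*

*b) $\alpha=\frac{2n}{n+1}$ if every container is 0-symmetric,*

*c) $\alpha=\sqrt{\frac{2n}{n+1}}$ if every container is an ellipsoid or a parallelotope,*

*d) $\alpha=1$ if every container is a parallelotope, so that the solution is exact.*

*Proof.* Let $Q_1,\dots,Q_k$ be an optimal partition in (1). The value $\delta:=\max_i d(Q_i,C_i)$ is on the list, and this partition colors $G(\sigma)$ for every $\sigma\ge\delta$. So the algorithm gets at least as far as $\delta$, and
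$$\rho\le\delta\le\max_iR(Q_i,C_i)=R(P,C_1,\dots,C_k).$$
The second inequality of the theorem is immediate from (1). For the third, apply Sect. 4.1 to each nonempty $P_i$ and use $d(P_i,C_i)\le\rho$. Lemma 4 gives a), and with $s_{C_i}=1$ it gives b). Lemmas 2 and 3 give c), since $1\le\sqrt{2n/(n+1)}$. Lemma 2 gives d). ∎

*Remark 1.* a) The theorem concerns the quality of the output, not the running time. For $k=2$, the test in step 2 is a 2-SAT instance, as observed in [5]. Let $z_p$ stand for $p\in P_1$, and take the clause $\neg z_p\vee\neg z_q$ for each edge of color 1 and the clause $z_p\vee z_q$ for each edge of color 2.

b) In case b), the proof names the centers. Each nonempty $P_i$ lies in $g_i+\frac{2n}{n+1}\rho C_i$, where $g_i$ is the barycenter of a largest simplex with vertices in $P_i$.

c) Lemma 1 asks for no more than the theorem itself implies. Let $X$ be full-dimensional and take $k=1$ and $C=\operatorname{conv}(X-X)$, so that $d(X,C)\le\frac12$. Case b) gives a point $g$ with $X\subset g+\frac n{n+1}C$. If a linear functional $f$ has minimum $m$ and maximum $M$ on $X$, then $M-f(g)\le\frac n{n+1}(M-m)$, that is, $(n+1)f(g)\ge M+nm$. Hence $f(p-g)\le\frac n{n+1}(f(p)-m)$ for all $p\in X$ and all $f$, which is the assertion of Lemma 1 for $X$.
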